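# The iteration complexity of the rectangular algorithm with ω-subdivision for a class of DC optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimizing a convex function minus a sum of $p$ univariate convex functions, all finite-valued, over a compact convex set. Kuno showed that his revised rectangular algorithm with ω-subdivision terminates for every tolerance $\epsilon>0$. We prove that, for fixed $p$, both the revised and the usual algorithm terminate in $O(\epsilon^{-p/2})$ iterations. The bound needs neither differentiability nor strict convexity, holds under every selection rule, and allows inexact bounding. Suppose that none of the univariate functions has a second derivative vanishing almost everywhere. Then, as $\epsilon\to0$, the worst-case number of relaxations is optimal, up to a factor depending only on $p$, among deterministic algorithms with oracle access to the convex part. If the convex part is strongly convex with a Lipschitz gradient, a warm-started implementation needs only $O(\epsilon^{-p/2})$ gradient evaluations in total.

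**Keywords** Global optimization · DC optimization · Branch-and-bound · Rectangular algorithm · ω-subdivision · Iteration complexity

## 1 Introduction

A twice continuously differentiable function becomes convex on a compact convex set when a large multiple of $\|\mathbf x\|^2$ is added to it. Many nonconvex problems can therefore be written as DC optimization problems with a separable subtrahend. The classical method for separable nonconvexity is the rectangular algorithm, proposed by Falk and Soland in 1969 [3]. It replaces each univariate term by a secant and, under the ω-subdivision rule, cuts the current rectangle at the solution of the relaxation. In 2022, following an idea of Soland [11], Kuno [4] removed the rectangle from the constraints of the relaxation so that the convex solver can be warm-started. His main result [4, Theorem 4.3] states that the revised algorithm terminates for a positive tolerance, and converges under the best-bound rule for zero tolerance. Like the textbook analysis of the usual algorithm [12], it gives no rate.

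Rates are known for other methods. With $p$ nonconvex directions, the order $\epsilon^{-p/2}$ is attained for quadratic problems by the grid method of Vavasis [13], and Luo, Bai, Lim and Peng [5] analyzed a branch-and-bound algorithm for that class. Recently, Pirani [9] bounded a cutting-plane method for smooth DC functions by $O(\epsilon^{-d/2})$ subproblems, where $d$ is the curvature dimension of the minuend. Those subproblems are nonconvex in general. The closest result on ω-subdivision itself is univariate. When $p=1$ and the minuend equals the subtrahend, the rule becomes the chord rule of the sandwich algorithm, for which Rote [10] proved the order $\epsilon^{-1/2}$ (see also [1,2]). In several variables, ω-subdivision can produce very thin rectangles, and comparing volumes gives only $O(\epsilon^{-p})$. To our knowledge, no better exponent has been published for it in the present setting.

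In this paper, we show that ω-subdivision attains the order $\epsilon^{-p/2}$ with no safeguard on the cut point. A suitable grid fixed in advance also attains this order, so the novelty is that the existing adaptive algorithm does. We also determine, up to a factor depending only on $p$, the worst-case coefficient of $\epsilon^{-p/2}$ for every subtrahend. That factor is of the form $p^{O(p)}$ and is not optimized, so the bounds are not intended to predict running times.

Section 2 describes the problem and the algorithm. Section 3 studies the branching tree, and Section 4 proves the main theorem. Section 5 treats the warm start and quadratic growth, and compares the algorithm with arbitrary deterministic algorithms.

## 2 DC optimization and the rectangular algorithm

Let $g:\mathbb R^n\to\mathbb R$ and $h_1,\dots,h_p:\mathbb R\to\mathbb R$ be convex, where $1\le p\le n$, and let $D\subset\mathbb R^n$ be nonempty, compact and convex. Our problem is

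$$
\left|\begin{array}{l}\text{minimize }\ f(\mathbf x)=g(\mathbf x)-\displaystyle\sum_{j=1}^p h_j(x_j)\\ \text{subject to }\ \mathbf x\in D,\end{array}\right. \tag{1}
$$

and its optimal value is denoted by $f^*$. A *rectangle* is a product $M=\prod_{j=1}^p I_j^M$ of compact intervals of positive length, called its *sides*. We write $\mathbf x\in M$ if $(x_1,\dots,x_p)\in M$. An initial rectangle $M^1=\prod_j I_j^1$ containing $D$ is given.

### 2.1 The usual and the revised algorithm

Let $c_j^M$ be the affine function that agrees with $h_j$ at both ends of $I_j^M$, and put

$$
\gamma_j^M=c_j^M-h_j,\qquad \overline f^M(\mathbf x)=g(\mathbf x)-\sum_{j=1}^p c_j^M(x_j).
$$

The gap $\gamma_j^M$ is concave, nonnegative on $I_j^M$, and nonpositive outside its interior. Hence $\overline f^M\le f$ on $M$. The relaxation associated with $M$ minimizes $\overline f^M$ over a set $X^M$. The usual algorithm takes $X^M=D\cap M$, and the revised algorithm takes $X^M=D$.

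We only require the bounding process to return $\boldsymbol\omega^M\in X^M$ and $\beta^M\in\mathbb R$ such that

$$
\beta^M\le\min_{X^M}\overline f^M,\qquad \overline f^M(\boldsymbol\omega^M)-\beta^M\le\max\{\epsilon/2,\ p\,\delta(M)\}, \tag{2}
$$

where $\delta(M)=\max_j\gamma_j^M(\omega_j^M)$. An exact solution satisfies (2), so the following description includes the algorithm of [4].

**algorithm** rectangular

1. Set $\mathscr L\leftarrow\emptyset$, $\mathscr T\leftarrow\{M^1\}$ and $\alpha\leftarrow+\infty$.
2. *(Bounding)* For each $M\in\mathscr T$, compute $\boldsymbol\omega^M$ and $\beta^M$ satisfying (2). If $f(\boldsymbol\omega^M)<\alpha$, set $\mathbf x^*\leftarrow\boldsymbol\omega^M$ and $\alpha\leftarrow f(\mathbf x^*)$.
3. Set $\mathscr L\leftarrow\{M\in\mathscr L\cup\mathscr T\mid\alpha-\beta^M>\epsilon\}$. If $\mathscr L=\emptyset$, return $\mathbf x^*$.
4. *(Branching)* Remove some $M$ from $\mathscr L$, and choose $k$ with $\gamma_k^M(\omega_k^M)=\delta(M)$. Cut $I_k^M$ at $\omega_k^M$, let $\mathscr T$ consist of the two resulting rectangles, and go to step 2.

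A rectangle selected in step 4 is said to be *branched*, and the two pieces are its *children*. After $N$ branchings, $2N+1$ relaxations have been solved. The *best-bound rule* selects an $M$ with the least $\beta^M$.

### 2.2 Inequalities satisfied by branched rectangles

The next proposition contains all that the counting argument needs to know about $g$ and $D$.

**Proposition 2.1** *If $M$ is branched, then*

$$
\epsilon<f(\boldsymbol\omega^M)-\beta^M\le2p\,\delta(M), \tag{3}
$$

$$
\gamma_j^M(\omega_j^M)\ge-2p\,\delta(M),\qquad j=1,\dots,p, \tag{4}
$$

*and for every branched $A\supset M$,*

$$
\sum_{j=1}^p\gamma_j^A(\omega_j^M)\le2p\,\big(\delta(A)+\delta(M)\big). \tag{5}
$$

*If $M$ is selected by the best-bound rule, then also $\beta^M\le f^*$.*

*Proof* Let $e=\overline f^M(\boldsymbol\omega^M)-\beta^M$. When $M$ is selected, we have

$$
\epsilon<\alpha-\beta^M\le f(\boldsymbol\omega^M)-\beta^M=\sum_j\gamma_j^M(\omega_j^M)+e\le p\,\delta(M)+e .
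$$

By (2), this is impossible if $p\,\delta(M)\le\epsilon/2$. Hence $e\le p\,\delta(M)$, which gives (3). It also gives $\sum_j\gamma_j^M(\omega_j^M)>-p\,\delta(M)$, and (4) follows because no term exceeds $\delta(M)$.

Since $\boldsymbol\omega^M\in X^M\subset X^A$, the left side of (5) is at most $f(\boldsymbol\omega^M)-\beta^A$. Since $\beta^M<\alpha\le f(\boldsymbol\omega^A)$, this is at most $[f(\boldsymbol\omega^M)-\beta^M]+[f(\boldsymbol\omega^A)-\beta^A]$. Thus (5) follows from (3).

Finally, when $M$ is selected, an optimal solution lies in a rectangle $M'$ that is either listed or discarded, and $\beta^{M'}\le f^*$. If $M'$ is listed, the best-bound rule gives $\beta^M\le\beta^{M'}$. If it is discarded, then $\beta^M<\alpha-\epsilon\le\beta^{M'}$. □

In particular, $\delta(M)>0$, so the cut point in step 4 is interior to $I_k^M$.

## 3 Structure of the branching tree

In the revised algorithm, $\boldsymbol\omega^M$ may lie outside $M$, and the bound of a child may be worse than that of its parent. We therefore need to control secants on both sides of the ends of their intervals.

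### 3.1 Secants of a convex function

Let $h:\mathbb R\to\mathbb R$ be convex, with one-sided derivatives $h'_\pm$. For $I=[s,t]$, let $c_I$ be the secant and $\gamma_I=c_I-h$. Define

$$
G(I)=\max_I\gamma_I,\qquad u(I)=h'_-(t)-h'_+(s),\qquad V(I)=|I|\,u(I),
$$

$$
B^+(I)=\int_I\big(h'(x)-h'_+(s)\big)\,dx,\qquad B^-(I)=\int_I\big(h'_-(t)-h'(x)\big)\,dx .
$$

These quantities are taken to be zero if $I$ is a point. A subscript $j$ indicates that $h=h_j$.

We have $B^++B^-=V$, and $u$, $V$ and $B^\pm$ are monotone under inclusion. The function $u$ is superadditive when an interval is divided, and so is $\sqrt V$ by the Cauchy–Schwarz inequality. Moreover, $G$ is continuous in the endpoints, and $V$ is continuous when an endpoint approaches its limit from inside the interval. The longest intervals used below therefore exist.

**Lemma 3.1** *Let $I=[s,t]\supset J=[s',t']$, where $s'<t'$.*

*(a) The affine function $c_I-c_J$ is nonnegative on $I$, and its slope is at most $u(I)$ in absolute value. In particular, $G(J)\le G(I)$.*

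*(b) For $y\in I$, we have $\gamma_I(y)\le u(I)(y-s)(t-y)/|I|$. Moreover, $G(I)\le\min\{V(I)/4,\,B^+(I),\,B^-(I)\}$.*

*(c) If $y<s'$ and $(y+s')/2\le z\le s'$, then $G([y,s'])$ and $V([z,s'])$ are at most $-\gamma_J(y)$. The symmetric statement holds for $y>t'$.*

*(d) If $B^+(I)\le2B^+(J)$ and $B^-(I)\le2B^-(J)$, then $\gamma_I(y)\ge2\gamma_J(y)$ for all $y\notin I$.*

*Proof* (a) We have $c_I\ge h=c_J$ at the ends of $J$, and $c_J\le h\le c_I$ on $I\setminus J$. Both slopes lie in $[h'_+(s),h'_-(t)]$.

(b) Let $\theta=(y-s)/|I|$. The tangents at $s$ and $t$ give $\gamma_I(y)\le\theta B^+(I)$ and $\gamma_I(y)\le(1-\theta)B^-(I)$. Averaging with weights $1-\theta$ and $\theta$, we obtain $\gamma_I(y)\le\theta(1-\theta)V(I)$.

(c) Put $E(y,s')=\int_y^{s'}(h'_+(s')-h'(x))\,dx$. Direct calculation gives

$$
-\gamma_J(y)=E(y,s')+(s'-y)B^+(J)/|J| . \tag{6}
$$

Now $E(y,s')\ge B^-([y,s'])\ge G([y,s'])$. Restricting the integral to $[y,z]$ also gives $E(y,s')\ge(z-y)(h'_+(s')-h'_+(z))\ge V([z,s'])$.

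(d) For $y<s$, compare (6) with the same identity for $I$, using $0\le E(y,s)\le E(y,s')$ and $(s-y)/|I|\le(s'-y)/|J|$. The case $y>t$ is symmetric. □

Part (a) of the next lemma is of the kind familiar from sandwich approximation [1,10].

**Lemma 3.2** *Every compact interval $I$ can be divided into*

*(a) at most $1+\sqrt{V(I)/\eta}$ intervals with $V\le\eta$, for any $\eta>0$;*

*(b) at most $3+4\,(G(I)V(I))^{1/4}$ intervals with $V\le1$.*

*Proof* (a) Starting from the left end $y_0$, let $[y_i,y_{i+1}]$ be the longest subinterval with $V\le\eta$. Unless it reaches the right end, maximality gives $(y_{i+1}-y_i)(h'_+(y_{i+1})-h'_+(y_i))\ge\eta$. If this happens $m$ times, the Cauchy–Schwarz inequality gives $m\sqrt\eta\le\sqrt{V(I)}$.

(b) Write $G=G(I)$ and $V=V(I)$. If $G=0$, then $V=0$ and there is nothing to prove. Otherwise, let $\theta=\sqrt{G/V}\le1/2$, and cut off a piece of length $\theta|I|$ at each end. On these pieces, the value of $V(\cdot)$ is at most $\theta V=\sqrt{GV}$. On the middle piece, the slopes of the concave function $\gamma_I$ are at most $G/(\theta|I|)$ in absolute value, so the value of $V(\cdot)$ is at most $2G/\theta=2\sqrt{GV}$. Apply (a) with $\eta=1$ to the three pieces. □

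### 3.2 Normalized trees

Consider a finite binary tree of rectangles with root $M^1$. Each internal node $M$, again called branched, carries a point $\boldsymbol\omega^M$ and is cut as in step 4. Put $\ell_j=|I_j^1|$ and $L=\prod_j\ell_j$. We call the tree *normalized* if the following conditions hold.

- **(N1)** Branched rectangles satisfy $\delta(M)\ge1$, (4) and (5).
- **(N2)** For every $j$, we have $\ell_j\ge1$ and $u_j(I_j^1)\le\ell_j$.
- **(N3)** Either every $\boldsymbol\omega^M$ lies in $M^1$, or $\ell_j^4\ge4\max_i\ell_i$ for every $j$.

The second alternative in (N3) will be needed only for subtrees.

Let $v_j=V_j(I_j^1)$ in the original units. Suppose that all rectangles branched in a finite initial part of a run satisfy $\delta(M)\ge\delta_0>0$. Divide $f$ by $\delta_0$, and rescale each $x_j$ so that

$$
\ell_j=1+\sqrt{v_j/\delta_0}. \tag{7}
$$

Rescaling a variable does not change the values of the gaps or of $V_j$. By Proposition 2.1, we obtain a normalized tree.

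Until the end of Section 4.1, we work with a fixed normalized tree. We measure its rectangles by

$$
w_j(M)=|I_j^M|+u_j(I_j^M),\qquad W(M)=\max_jw_j(M).
$$

Then $V_j(I_j^M)\le w_j(M)^2/4$. By Lemma 3.1(b), a branched rectangle satisfies $1\le\delta(M)\le W(M)^2/16$, and hence $W(M)\ge4$.

**Lemma 3.3** *Let $R$ be branched and $W(R)\le2^r$, where $r$ is an integer. Then every downward path of branched rectangles starting at $R$ has at most $H_r=400p^4r^2$ members.*

*Proof* Define the $j$th *signature* of a member $M$ to be the symbol $*$ if $G_j(I_j^M)<1$, and otherwise the triple

$$
\big(\lfloor\log_2|I_j^M|\rfloor,\ \lfloor\log_2B_j^+(I_j^M)\rfloor,\ \lfloor\log_2B_j^-(I_j^M)\rfloor\big).
$$

A side with signature $*$ is never cut again. For the other sides, Lemma 3.1(b) gives $2^{-r}<|I_j^M|<2^r$ and $1\le B_j^\pm<4^r$. Each entry thus takes at most $2r$ values and is nonincreasing along the path. The $j$th signature changes at most $6r-2$ times, so the path splits into at most $6pr$ blocks on which all signatures are constant.

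If $A\supset M$ belong to the same block, then

$$
\gamma_j^A(\omega_j^M)\ge-4p\,\delta(M),\qquad j=1,\dots,p. \tag{8}
$$

This is trivial if $\omega_j^M\in I_j^A$. If the signature is $*$, then $I_j^A=I_j^M$ and (4) applies. In the remaining case, use Lemma 3.1(d) and (4).

Delete the last member of a block. Classify the others by the coordinate of the cut, by whether the path continues to the left or right child, and by $\lfloor\log_2\delta\rfloor$. There are at most $4pr$ classes. Let $A_1\supset\dots\supset A_m$ form one class, with coordinate $k$ and $\eta\le\delta(A_i)<2\eta$. By symmetry, assume that the path continues to the right.

Let $I_i=[s_i,t_i]$ be the $k$th side of $A_i$, let $y_i$ be its cut point, and put $J_i=[y_i,t_i]$ and $y=y_m$. The right child of $A_m$ belongs to the block, so

$$
t_i-y\ge|J_m|>|I_i|/2\ge(t_i-y_i)/2 .
$$

The affine function $c_{I_i}-c_{J_i}$ equals $\delta(A_i)$ at $y_i$ and vanishes at $t_i$. Therefore $\gamma_{I_i}(y)\ge\gamma_{J_i}(y)+\eta/2$. Also, $\gamma_{J_i}(y)\ge\gamma_{I_{i+1}}(y)$ for $i<m$ by Lemma 3.1(a), and $\gamma_{J_m}(y)=0$. Summing, we get $\gamma_{I_1}(y)\ge m\eta/2$.

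On the other hand, (5) and (8), applied to $A_1$ and $A_m$, give

$$
\gamma_{I_1}(y)\le8p\eta+(p-1)\,8p\eta=8p^2\eta .
$$

Hence $m\le16p^2$, and the path has at most $6pr(1+64p^3r)\le H_r$ members. □

A closed interval, possibly a point, is called a *$j$-cell* if it contains no side $I_j^M$ of a rectangle $M$ that is cut in coordinate $j$. Every interval with $V_j\le1$ is a $j$-cell. A *cell* is a product of a $1$-cell, …, a $p$-cell.

**Lemma 3.4** *Under the assumptions of Lemma 3.3, each cell meets at most $\Lambda_r=H_r^{2p+1}$ branched rectangles contained in $R$.*

*Proof* Let the cell be $Q=\prod_j[a_j,b_j]$. For $M=\prod_j[s_j,t_j]$, count how many of the $2p$ inequalities $s_j<a_j$ and $t_j>b_j$ hold. This count never increases from parent to child.

Suppose that $M$ is cut in coordinate $k$ and both children meet $Q$. Then the cut point lies in $[a_k,b_k]$. By the definition of a cell, $s_k<a_k$ or $t_k>b_k$. The count decreases for the right child in the first case and for the left child in the second. Mark one child for which it decreases.

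A path from $R$ to a rectangle meeting $Q$ passes only through rectangles meeting $Q$, and it enters at most $2p$ marked ones. It is determined by its length and by the steps at which it enters them. By Lemma 3.3, there are at most $H_r\cdot H_r^{2p}$ such paths ending at a branched rectangle. □

## 4 Complexity of the rectangular algorithm

Lemmas 3.2 and 3.4 already give the order $\epsilon^{-p/2}$ up to a power of $\log(1/\epsilon)$. To remove the logarithms, we distinguish two kinds of cuts. A cut with a large gap produces no thin piece and can be counted by volume. After a cut with a small gap, we show that a small proportion of the cells suffices to meet all later branched rectangles.

### 4.1 Counting the branched rectangles

Fix an integer $q\ge0$. Call a rectangle $M$ *regular* if it is branched, $W(M)>2^q$, and $\delta(M)\ge W(M)^{3/2}$. Let $\mathscr F$ consist of the nonregular rectangles whose proper ancestors are all regular. This is a partition of $M^1$ obtained by successive cuts.

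By Lemma 3.1(b), cutting a regular $M$ produces two intervals of length at least $\delta(M)/W(M)>2^{q/2}$. Thus

$$
w_j(R)\ge|I_j^R|\ge\min\{\ell_j,2^{q/2}\}\ge1,\qquad R\in\mathscr F. \tag{9}
$$

Each $w_j$ is superadditive, and $w_j(M^1)\le2\ell_j$. Induction on the cuts therefore gives, for every $j$ and $z\in\mathbb R$,

$$
\sum_{R\in\mathscr F}\prod_iw_i(R)\le2^pL,\qquad \sum_{R\in\mathscr F:\ z\in I_j^R}\ \prod_{i\ne j}w_i(R)\le\frac{2^pL}{\ell_j}. \tag{10}
$$

For the second inequality, treat the conditions $z\in[s_j,t_j)$ and $z\in(s_j,t_j]$ separately. A cut in coordinate $j$ passes each condition to only one child, so each contributes at most $2^{p-1}L/\ell_j$.

For an integer $r>q$, let $\mathscr F_r$ be the set of branched $R\in\mathscr F$ with $2^{r-1}<W(R)\le2^r$.

**Lemma 4.1** *The members of $\mathscr F_r$ contain at most $44\,p^{3/2}4^p\Lambda_r2^{-r/8}L$ branched rectangles in total.*

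*Proof* Put $d=2^{r/4}>1$. Each $R\in\mathscr F_r$ is nonregular, so

$$
d^4/2<W(R)\le d^4,\qquad\delta(R)<d^6 .
$$

By Lemma 3.2(a) and (9), each side $I_i^R$ is covered by at most $1+w_i(R)/2\le2w_i(R)$ $i$-cells.

We first construct a family $\mathscr C_j$ of $j$-cells that does not depend on $R$.

- Divide $I_j^1$ into intervals with $V_j\le d$ by Lemma 3.2(a), and put the interior division points into $\mathscr C_j$. There are at most $\ell_j/\sqrt d$ of them.
- If $\ell_j\ge d$, also divide $I_j^1$ into $\lceil\ell_j/d\rceil$ equal parts. This gives at most $3\ell_j/d$ *grid points*, including the ends. For each grid point $z$, take the longest subintervals $[z^-,z]$ and $[z,z^+]$ of $I_j^1$ with $V_j\le2pd$. Divide each into at most $1+\sqrt{2pd}\le2.5\sqrt{pd}$ $j$-cells, and put these into $\mathscr C_j$.

Altogether,

$$
|\mathscr C_j|\le16\sqrt p\,\ell_j/\sqrt d . \tag{11}
$$

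Let $M\subset R\in\mathscr F_r$ be branched, and write $\boldsymbol\omega=\boldsymbol\omega^M$. There are three cases.

*Case 1: $\delta(M)\ge d$.* Let $j$ be the coordinate of the cut. Since $V_j(I_j^M)\ge4d$, the side $I_j^M$ contains one of the division points in $\mathscr C_j$.

*Case 2: $\delta(M)<d$, and for some $j$ we have $I_j^M\ne I_j^R$ and $\operatorname{dist}(\omega_j,I_j^M)\ge2d$.* Condition (N3) implies $\ell_j\ge d$. Indeed, its first alternative gives $\ell_j\ge2d$, and its second gives $d^4<2W(R)\le4\max_i\ell_i\le\ell_j^4$.

By symmetry, assume that $\omega_j\le s-2d$, where $s$ is the left end of $I_j^M$. The largest grid point $z\le s$ satisfies $z\ge s-d\ge(\omega_j+s)/2$. Lemma 3.1(c) and (4) yield $V_j([z,s])\le2pd$. Hence $s\in[z,z^+]$, and $I_j^M$ meets a member of $\mathscr C_j$.

We count Cases 1 and 2 together. In both, $I_j^M$ meets some $C\in\mathscr C_j$, and $I_j^R$ contains a side that is cut in coordinate $j$. Thus $I_j^R$ meets $C$ without being contained in it, and so contains an endpoint of $C$.

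For fixed $j$, $C$ and $R$, Lemma 3.4 allows at most $\Lambda_r\prod_{i\ne j}2w_i(R)$ such rectangles $M$. Summing over $R$ with the second inequality in (10), once for each endpoint, gives at most $4^p\Lambda_rL/\ell_j$. By (11), these two cases account for at most

$$
16\,p^{3/2}4^p\Lambda_rL/\sqrt d \tag{12}
$$

rectangles.

*Case 3: $\delta(M)<d$, and for every $i$ either $I_i^M=I_i^R$ or $\operatorname{dist}(\omega_i,I_i^M)<2d$.* Lemma 3.1(a) and (4) give

$$
\gamma_i^R(\omega_i)\ge\gamma_i^M(\omega_i)-2d\cdot d^4\ge-4pd^6,\qquad i=1,\dots,p .
$$

By (5), the sum of the left sides is at most $4pd^6$. Consequently, each of them is at most $\Gamma=4p^2d^6$.

Fix $j$, depending only on $R$, with $w_j(R)=W(R)$, and write $I_j^R=[s,t]$. We claim that $I_j^M$ meets one of at most four subintervals of $[s,t]$ that depend only on $R$ and satisfy $G_j\le\Gamma$.

If $G_j([s,t])\le\Gamma$, take $[s,t]$ itself. Otherwise, the set where $\gamma_j^R>\Gamma$ is an open interval $(a,b)\subset[s,t]$. Take $[s,a]$ and $[b,t]$, which satisfy $G_j\le\Gamma$ by Lemma 3.1(a). Take also the longest subintervals $[a,a']$ and $[b',b]$ of $[a,b]$ with $G_j\le\Gamma$.

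If $I_j^M=[s',t']$ misses the first two intervals, it lies in $(a,b)$. Since $\omega_j\notin(a,b)$, we may assume by symmetry that $\omega_j\le a$. Lemma 3.1(c) and (4) then give

$$
G_j([a,s'])\le G_j([\omega_j,s'])\le2pd\le\Gamma .
$$

Hence $s'\in[a,a']$, which proves the claim.

Each of these intervals has $V_j\le d^8/4$. By Lemma 3.2(b), it is covered by at most

$$
3+4\sqrt p\,d^{7/2}\le14\sqrt p\,w_j(R)/\sqrt d
$$

$j$-cells. Lemma 3.4 now bounds the number of rectangles of Case 3 in $R$ by $56\sqrt p\,2^{p-1}\Lambda_rd^{-1/2}\prod_iw_i(R)$. By (10), the sum over $R$ is at most $28\sqrt p\,4^p\Lambda_rL/\sqrt d$. Adding (12) and using $\sqrt d=2^{r/8}$ completes the proof. □

From now on, let $K_p=(11p)^{22p}$.

**Lemma 4.2** *At most $K_p2^{-q/16}L$ branched rectangles are contained in no $R\in\mathscr F$ with $W(R)\le2^q$. In particular, at most $K_p2^{-q/16}L$ branched rectangles have $W>2^q$, and the whole tree has at most $K_pL$ branched rectangles.*

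*Proof* Such a rectangle is either a proper ancestor of a member of $\mathscr F$, or contained in a member of some $\mathscr F_r$ with $r>q$.

There are $|\mathscr F|-1$ of the first kind. Comparing volumes with the help of (9) gives $|\mathscr F|\le\prod_j\max\{1,2^{-q/2}\ell_j\}$. This product is either $1$ or at most $2^{-q/2}L$, so $|\mathscr F|-1\le2^{-q/2}L$.

For the second kind, note that $r^m2^{-r/16}\le(16m/(e\ln2))^m\le(8.5m)^m$. With $m=4p+2\le6p$, we get

$$
\Lambda_r2^{-r/16}=(20p^2r)^{4p+2}2^{-r/16}\le(1020p^3)^{4p+2}\le(11p)^{18p}.
$$

Since $\sum_{r>q}2^{-r/16}\le23\cdot2^{-q/16}$, Lemma 4.1 bounds the total of both kinds by

$$
\big(1+1012\,p^{3/2}4^p(11p)^{18p}\big)\,2^{-q/16}L\le K_p2^{-q/16}L .
$$

The last assertion is the case $q=0$, because branched rectangles have $W\ge4$. □

### 4.2 The main theorem

We return to the original units. Recall that $v_j$ is the length of $I_j^1$ times the increase of the slope of $h_j$ across it. The second derivative of $h_j$ exists almost everywhere, and we put

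$$
\tau_j=\int_{I_j^1}\sqrt{h_j''(y)}\,dy .
$$

This integral is familiar from the asymptotic theory of polygonal approximation [6].

**Theorem 4.3** *For problem (1), the following statements hold for both the usual and the revised algorithm, with any bounding process satisfying (2).*

*(a) If $\epsilon>0$, then under every selection rule the algorithm returns an $\epsilon$-optimal solution after at most*

$$
K_p\prod_{j=1}^p\Big(1+\sqrt{2p\,v_j/\epsilon}\Big)
$$

*branchings.*

*(b) Fix $h_1,\dots,h_p$ and $M^1$. Let $N(\epsilon)$ be the largest number of branchings over all $g$, $D$ and runs of the algorithm. Then*

$$
\limsup_{\epsilon\downarrow0}\ \epsilon^{p/2}N(\epsilon)\le(2p)^{p/2}K_p\prod_{j=1}^p\tau_j .
$$

*(c) Let $\epsilon=0$. If the algorithm terminates, its output is optimal. Under the best-bound rule, let $\alpha_i$ be the incumbent value at the $i$th branching, and let $\underline\beta_i$ be the largest bound among the first $i$ selected rectangles. Then*

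$$
\underline\beta_i\le f^*\le\alpha_i,\qquad\alpha_i-\underline\beta_i\le(11p)^{45}\big(\max_jv_j\big)\,i^{-2/p}.
$$

*Under the same rule, every strictly nested sequence of branched rectangles $M$ satisfies $\sum_M(f(\boldsymbol\omega^M)-f^*)\le2p\sum_jv_j$. In particular, if the sequence is infinite, every accumulation point of the $\boldsymbol\omega^M$ is optimal.*

*Proof* (a) By (3), every finite initial part of the run can be normalized with $\delta_0=\epsilon/(2p)$. Lemma 4.2 and (7) give the stated bound for each such part, and hence for the whole run. At termination, each $\mathbf x\in D$ lies in a discarded rectangle $M$, so $f(\mathbf x)\ge\beta^M\ge\alpha-\epsilon$.

(b) If some $v_j$ is zero, the assertion follows from (a). Otherwise, normalize with $\delta_0=\epsilon/(2p)$, so that $\sqrt{\delta_0}\,\ell_j\to\sqrt{v_j}>0$. Fix $q$ and a positive integer $m$, and take $\epsilon$ so small that all $\ell_j\ge2^{q/2}$.

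Let $R\in\mathscr F$ satisfy $W(R)\le2^q$. Rescale the variables once more so that the sides of $R$ have lengths

$$
\ell_j(R)=2^{1+q/4}+\sqrt{V_j(I_j^R)}\le3\cdot2^q .
$$

Since $\ell_j(R)^4\ge16\cdot2^q$, the subtree rooted at $R$ becomes a normalized tree. By Lemma 4.2, it has at most $K_p\prod_j\ell_j(R)$ branched rectangles. In the units preceding this second rescaling, (9) gives

$$
\prod_j\ell_j(R)\le\Phi(R):=\prod_j\Big(2^{1-q/4}|I_j^R|+\sqrt{V_j(I_j^R)}\Big).
$$

The function $\Phi$ is superadditive under cuts.

Divide every $I_j^1$ into $m$ equal parts, and so $M^1$ into $m^p$ boxes. Let $\tau_j^{(m)}$ be the sum of $\sqrt{V_j}$ over the parts of $I_j^1$, in the original units. A member of $\mathscr F$ that lies in no single box meets one of the dividing hyperplanes. By (9) and (10), there are at most $m2^p\sum_jL/\ell_j=o(L)$ such members. Those with $W\le2^q$ therefore contain $o(L)$ branched rectangles, uniformly over $g$, $D$ and the run.

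The restriction of $\mathscr F$ to a box is again obtained by successive cuts. Hence the sum of $\Phi(R)$ over the members lying in single boxes is at most the sum of $\Phi$ over the boxes, which equals

$$
\prod_j\Big(2^{1-q/4}\ell_j+\tau_j^{(m)}/\sqrt{\delta_0}\Big).
$$

Lemma 4.2 counts all the remaining branched rectangles. We conclude that

$$
\limsup_{\epsilon\downarrow0}\ \delta_0^{p/2}N(\epsilon)\le K_p2^{-q/16}\prod_j\sqrt{v_j}+K_p\prod_j\Big(2^{1-q/4}\sqrt{v_j}+\tau_j^{(m)}\Big).
$$

Let $q\to\infty$. It remains to show that $\tau_j^{(m)}\to\tau_j$. We have $\tau_j^{(m)}=\int_{I_j^1}\sqrt{\varphi_m}$, where $\varphi_m=u_j(J)/|J|$ on each part $J$. The functions $\varphi_m$ converge to $h_j''$ almost everywhere, and $\int\varphi_m\le u_j(I_j^1)$. Their square roots are thus bounded in $L^2$ and uniformly integrable, so the integrals converge.

(c) Optimality at termination follows as in (a), and $\underline\beta_i\le f^*$ follows from Proposition 2.1. Put $\eta=\alpha_i-\underline\beta_i$ and $v=\max_jv_j$, and assume that $\eta>0$. Each of the first $i$ selected rectangles satisfies $f(\boldsymbol\omega^M)-\beta^M\ge\eta$. By (3), we can normalize with $\delta_0=\eta/(2p)$, and Lemma 3.1(b) gives $\delta_0\le v/4$. Hence $\ell_j\le1.5\sqrt{v/\delta_0}$, and Lemma 4.2 yields

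$$
i\le K_p\,(4.5\,p\,v/\eta)^{p/2}.
$$

Solving for $\eta$ gives the stated rate.

Finally, if $M$ is cut in coordinate $k$, then $\delta(M)$ is at most $u_k(I_k^1)$ times the length of either piece, by Lemma 3.1(b). Along a nested sequence, the pieces left behind have disjoint interiors. Thus $\sum_M\delta(M)\le\sum_jv_j$. Since $f(\boldsymbol\omega^M)-f^*\le2p\,\delta(M)$ by Proposition 2.1, the last assertions follow. □

Theorem 4.3 contains the three statements of [4, Theorem 4.3], whose third statement concerns a nested sequence.

## 5 Consequences and comparison with other algorithms

### 5.1 Cost of the warm-started bounding process

Lemma 4.2 says that few branched rectangles are large relative to the scale set by $\epsilon$. We use this to bound the work inside the relaxations of the revised algorithm.

Suppose that $g$ is $\mu$-strongly convex with a $\lambda$-Lipschitz gradient. To minimize $\psi=\overline f^M$ over $D$, apply the projected gradient method with step $1/\lambda$ (see [8]). Start from the point computed for the parent of $M$, or from any point of $D$ if $M=M^1$. At each iterate $\mathbf x$, one more projection gives the lower bound

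$$
\beta(\mathbf x)=\min_{\mathbf y\in D}\Big\{\psi(\mathbf x)+\nabla\psi(\mathbf x)^{\mathsf T}(\mathbf y-\mathbf x)+\frac\mu2\|\mathbf y-\mathbf x\|^2\Big\}.
$$

Stop when $\psi(\mathbf x)-\beta(\mathbf x)\le\epsilon/2$, so that (2) holds.

**Proposition 5.1** *For a fixed instance satisfying these assumptions, the revised algorithm uses $O(\epsilon^{-p/2})$ gradient evaluations and projections in total as $\epsilon\downarrow0$, under every selection rule.*

*Proof* Let $\kappa=\lambda/\mu$, and let $\mathbf y$ attain $\beta(\mathbf x)$. The next iterate $\mathbf x^+$ minimizes over $D$ the quadratic upper model with curvature $\lambda$. Comparison with $\mathbf x+(\mathbf y-\mathbf x)/\kappa$ gives

$$
\psi(\mathbf x^+)\le\psi(\mathbf x)-(\psi(\mathbf x)-\beta(\mathbf x))/\kappa .
$$

Thus the error $\psi(\mathbf x)-\min_D\psi$ contracts by the factor $1-1/\kappa$, and $\psi(\mathbf x)-\beta(\mathbf x)$ is at most $\kappa$ times that error. An initial error $e$ therefore requires $O(\log(2+e/\epsilon))$ steps. The root requires $O(\log(1/\epsilon))$ steps.

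Let $M$ be a child of $A$, cut in coordinate $k$, and put $u=u_k(I_k^A)$ in the original units. The difference $\overline f^M-\overline f^A$ is affine, with gradient of norm at most $u$. By strong convexity, $\boldsymbol\omega^A$ is within $\sqrt{2e/\mu}$ of the minimizer for $M$. Hence $e\le\epsilon/2+u\sqrt{2e/\mu}$, and so $e\le\epsilon+2u^2/\mu$.

Measure $W(A)$ in the normalization (7) with $\delta_0=\epsilon/(2p)$. With $|I_k^1|$ in the original units, we have $u\le\delta_0\ell_kW(A)/|I_k^1|=O(\sqrt\epsilon\,W(A))$. Each child of $A$ thus costs $O(\log W(A))$ steps. By Lemma 4.2,

$$
\sum_{A\text{ branched}}\lceil\log_2W(A)\rceil=\sum_{q\ge0}\#\{A\text{ branched}\mid W(A)>2^q\}=O(L)=O(\epsilon^{-p/2}).\qquad\square
$$

### 5.2 Problems with quadratic growth

Unlike the enumeration of a fixed grid, the algorithm is much faster on problems with well-separated minimizers.

**Proposition 5.2** *Fix an instance in which every $h_j$ has a Lipschitz derivative on $I_j^1$. Suppose that $f(\mathbf x)-f^*\ge\mu\operatorname{dist}(\mathbf x,S)^2$ on $D$ for some $\mu>0$ and some finite set $S$. Then, under the best-bound rule, both algorithms make $O(\log^{5p+2}(1/\epsilon))$ branchings as $\epsilon\downarrow0$.*

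*Proof* Let $M$ be cut in coordinate $k$ at $y$, and let $S_k$ be the projection of $S$ on that coordinate. Proposition 2.1 gives

$$
2p\,\delta(M)\ge\max\{\epsilon,\ \mu\operatorname{dist}(y,S_k)^2\},
$$

whereas Lemma 3.1(b) gives $\delta(M)=O(|I_k^M|^2)$. Hence there is $c>0$, independent of $\epsilon$, such that every interval $C$ with $|C|<c\max\{\sqrt\epsilon,\operatorname{dist}(C,S_k)\}$ is a $k$-cell.

Letting the lengths grow geometrically away from $S_k$, we cover $I_k^1$ by $O(\log(1/\epsilon))$ such intervals. Thus $M^1$ is covered by $O(\log^p(1/\epsilon))$ cells. Apply Lemma 3.4 to the normalized root with $r=O(\log(1/\epsilon))$. □

### 5.3 Comparison with general global optimization algorithms

Let $n=p$ and $D=M^1$, and fix $h(\mathbf x)=\sum_jh_j(x_j)$. Consider deterministic algorithms that know $h$ and $D$ but learn about $g$ through two kinds of queries:

1. Given $\mathbf x$, the oracle returns $g(\mathbf x)$ and a subgradient.
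2. Given $\boldsymbol\sigma$ and a nonempty compact convex $X\subset D$, the oracle returns a minimizer and the minimum value of $g(\mathbf x)-\boldsymbol\sigma^{\mathsf T}\mathbf x$ over $X$.

Each relaxation of Section 2 is one query of the second kind. Let $\nu(\epsilon)$ be the least number of queries with which such an algorithm can guarantee an $\epsilon$-optimal solution for every convex $g:\mathbb R^p\to\mathbb R$ and all valid answers. The following bound uses the standard resisting-oracle method of Nemirovsky and Yudin [7].

**Proposition 5.3** *It holds that $\displaystyle\liminf_{\epsilon\downarrow0}\epsilon^{p/2}\nu(\epsilon)\ge4^{-p}\prod_j\tau_j$.*

*Proof* Divide $I_j^1$ from left to right into longest intervals with $G_j\le2\epsilon$. Let $m_j$ be their number and $Z_j$ the set of their left ends. By continuity and monotonicity of $G_j$, any two points of $Z_j$ span an interval with $G_j\ge2\epsilon$. Put $Z=\prod_jZ_j$.

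Answer all queries as if $g=h$. Each answer is certified by an affine minorant $\pi$ of $h$ that touches $h$ at the point concerned. For the first kind of query, use the returned subgradient. For the second kind, use a subgradient satisfying the optimality condition on $X$. The answer remains valid for every convex $g$ with $\pi\le g\le h$. Choose also a minorant touching $h$ at the output point.

For each such $\pi$, the function $h-\pi$ is a sum of nonnegative univariate convex functions. It is less than $2\epsilon$ at no more than one point of $Z$. Indeed, two such points differing in coordinate $j$ would span there an interval with $G_j<2\epsilon$.

If fewer than $|Z|-1$ queries are made, some $\mathbf z\in Z$ therefore satisfies $\pi(\mathbf z)\le h(\mathbf z)-2\epsilon$ for all the chosen minorants. Let $g$ be their maximum. This function is consistent with every answer, $f$ vanishes at the output, and $f(\mathbf z)\le-2\epsilon$. The output is not $\epsilon$-optimal. Thus $\nu(\epsilon)\ge\prod_jm_j-1$.

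Let $y$ be a point where $h_j''(y)$ exists and is positive. For short intervals $J\ni y$, Taylor's formula shows that the gap at the midpoint is $(h_j''(y)/8+o(1))|J|^2$. By monotonicity of $G_j$, the piece $J_\epsilon(y)$ containing $y$ satisfies

$$
\liminf_{\epsilon\downarrow0}\ \sqrt\epsilon/|J_\epsilon(y)|\ge\sqrt{h_j''(y)}\,/4 .
$$

Since $m_j=\int_{I_j^1}dy/|J_\epsilon(y)|$, Fatou's lemma gives $\liminf\sqrt\epsilon\,m_j\ge\tau_j/4$. □

Suppose that all $\tau_j$ are positive. Theorem 4.3(b) and Proposition 5.3 then give

$$
\limsup_{\epsilon\downarrow0}\frac{2N(\epsilon)+1}{\nu(\epsilon)}\le2\,(32p)^{p/2}K_p .
$$

For each such subtrahend, the worst case of ω-subdivision is asymptotically within a factor depending only on $p$ of the best deterministic algorithm. If some $\tau_j$ vanishes, Theorem 4.3(b) gives $N(\epsilon)=o(\epsilon^{-p/2})$.

Lastly, a coefficient growing like $p^{\Omega(p)}$ cannot be avoided in Theorem 4.3(a). Take $g=h=\|\mathbf x\|^2$ on $D=M^1=[0,1]^p$, so that $f=0$ and $v_j=2$. Evaluating $\overline f^M$ at the center shows that every discarded rectangle satisfies $\sum_j|I_j^M|^2\le4\epsilon$. Its volume is at most $(4\epsilon/p)^{p/2}$, so at least $(p/(4\epsilon))^{p/2}-1$ branchings are needed. The best constant in the exponent of this coefficient remains open.
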